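# The Continuum Limit of Random Forest Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We identify the geometry that an adaptive random forest learns. For extremely randomized trees, with splits selected on the training labels, we prove that the forest kernel converges locally to a universal shape, stretched by an explicit Riemannian metric. This metric weights each feature by the corresponding partial derivative of the regression function, and its volume form is the data distribution. The eigenvectors of the kernel matrix converge uniformly to the metric's Laplace–Beltrami eigenfunctions, and its rescaled eigenvalues converge too. It follows that a latent dimension independent of the sample size suffices for lossless autoencoding. The nearest neighbors decoder recovers every relevant feature at every input, while irrelevant features disappear from the embedding. The results require informative cuts and growing leaves, but no sample splitting and only slightly more than logarithmically many trees. Examples show that the limit depends on both random thresholds and greedy selection.

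## 1 Introduction

A random forest (RF) [2] predicts by averaging over neighbors that it chooses for itself. These neighborhoods form a learned representation of the data. Vu, Kapar, Wright and Watson [1] turn that representation into an autoencoder. They encode with the leading eigenvectors of the RF kernel matrix and decode by nearest neighbors in the latent space.

Two questions remain open in their account. First, they interpret the eigenvectors as Laplace–Beltrami eigenfunctions, following the theory of diffusion maps [5]. That theory concerns kernels fixed in advance. It does not say whether a kernel built by greedy splitting has a limit, or which metric the limit would carry. Second, their notion of decoder consistency posits a lossless encoder. Whether a forest supplies one in a bounded number of dimensions is unknown.

We answer both questions for extremely randomized trees (Extra-Trees) [3]. Our contributions are: (1) We prove that rescaled leaves converge to a universal random box, which gives an equivalent kernel for a label-adaptive forest. (2) We prove that the RF diffusion map converges uniformly to the eigenmap of the metric

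$$G(x)\ \propto\ \operatorname{diag}\big(\|\partial_1f(x)\|^2,\dots,\|\partial_df(x)\|^2\big),\qquad \sqrt{\det G(x)}=p(x),$$

where $f$ is the regression function and $p$ is the density of the relevant features. (3) We deduce that the encoder is asymptotically lossless at a fixed latent dimension, and that the nearest neighbors decoder is uniformly consistent. (4) We show that forests with optimized thresholds, and forests with no selection at all, behave differently.

We review earlier work in Sect. 2, then study encoding (Sect. 3) and decoding (Sect. 4). Examples appear in Sect. 5, limitations in Sect. 6, and open problems in Sect. 7.

## 2 Background

Let $A_b(\mathbf x)$ be the leaf containing $\mathbf x$ in tree $b\in[B]$, and let $N(A)$ count the training points in a set $A$. The RF kernel is

$$k_n(\mathbf x,\mathbf x')=\frac1B\sum_{b=1}^B\frac{\mathbf 1\{\mathbf x'\in A_b(\mathbf x)\}}{N(A_b(\mathbf x))}.\tag{1}$$

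The matrix $\mathbf K$ with entries $K_{il}=k_n(\mathbf x_i,\mathbf x_l)$ is positive semidefinite and doubly stochastic [1]. Write $1=\lambda_0\ge\lambda_1\ge\cdots$ for its eigenvalues. Let $v_0\equiv1,v_1,\dots$ be eigenvectors, orthonormal for $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$. The Nyström formula $v_j(\mathbf x)=\lambda_j^{-1}\sum_ik_n(\mathbf x,\mathbf x_i)v_j(\mathbf x_i)$ extends them to all inputs. For a fixed diffusion time $t$, the encoder of [1] is

$$g_n=(\lambda_1^tv_1,\dots,\lambda_{d_{\mathcal Z}}^tv_{d_{\mathcal Z}}).$$

Forest kernels have been computed for several partitions that ignore the labels [6, 7]. For adaptive forests, Lin and Jeon [4] argued that neighborhoods conform to the local importance of each feature, and Olson and Wyner [8] explored this effect in a simplified model. Our first theorem makes it a limit law. An idealized splitting process that we use appears in [13], where it is studied for its boundary effects. Other recent work concerns the shape regularity of leaves [11] and the energies of random cut forests [12].

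Closest in aim are two operator-theoretic studies. Dagdoug, Dombry and Duchamps [9] characterize the Hilbert space of the kernel in Eq. 1. Vu and Watson [10] derive regression rates from assumed spectral properties of a reference operator, and note that they do not establish convergence of the fitted kernel's spectrum. We know of no earlier continuum limit for the spectrum of a label-adaptive forest.

On the analytic side, we adapt the variational method of García Trillos and Slepčev [14] and the truncation method of Stampacchia [16]. Uniform eigenvector convergence for geometric graphs is proved in [15]. Finitely many eigenfunctions are known to embed a closed manifold [17, 18]. We need a separate argument for the cube, where the eigenmap fails to be an immersion at the boundary.

## 3 Encoding

Let $\mathcal X=[0,1]^D$ and write $\mathbf x=(x,w)$. The *signal* features are $x\in Q=[0,1]^d$, with $2\le d\le D$. The remaining *null* features $w$ may be absent. The algorithm is not told which features are which.

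Each tree is grown independently on the full sample. A node with at most $s$ points is a leaf. At any other node, we draw one threshold per feature, uniformly between that feature's smallest and largest values in the node. We keep the cut that most reduces the sum of squared errors of the response, breaking ties by any fixed rule. This is Extra-Trees with all features tried, the default for regression in [3].

Put $h=(s/n)^{1/d}$. We assume the following.

- **(A1)** The data are i.i.d. The features have density $p(x)p_0(w)$, where $p\in C^3(Q)$ is a positive density and $p_0$ is bounded away from $0$ and $\infty$. The response is $Y=f(X)+\varepsilon$, scalar or vector, with $f\in C^3(Q)$. Given the features, each coordinate of $\varepsilon$ is centered and sub-Gaussian with parameter $\sigma\ge0$.
- **(A2)** Cuts are informative. There is $c>0$ such that, whenever a box in $Q$ is cut across a side of length $\ell$ into boxes $A^-$ and $A^+$,
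$$\big\|\mathbb E[f(X)\mid X\in A^+]-\mathbb E[f(X)\mid X\in A^-]\big\|\ge c\,\ell.$$
- **(A3)** As $n\to\infty$, we have $s/n\to0$, $B/\log n\to\infty$, and $\eta_n:=(1+\sigma/h)\sqrt{(\log n)/s}\to0$.

For scalar responses, (A2) holds if the signal features are independent and no partial derivative of $f$ vanishes. Vector responses cover classification with the Gini criterion. They also cover unsupervised forests with $Y=\mathbf X$, as in clustering trees [19]. In that case $d=D$, (A2) holds for every positive density $p\in C^3(Q)$, and the condition on $\eta_n$ reduces to $s/\log n\to\infty$.

Shrinking the box in (A2) shows that each $\|\partial_jf\|$ is bounded below, so the next definition makes sense.

**Definition 3.1 (Learned metric).** Let $G=H^2$, where $H(x)$ is diagonal with entries

$$H_j(x)=p(x)^{1/d}\,\frac{\|\partial_jf(x)\|}{\prod_{i=1}^d\|\partial_if(x)\|^{1/d}}.$$

Since $\det H=p$, the Laplace–Beltrami operator of $G$ is $\Delta_Gu=p^{-1}\sum_j\partial_j(pH_j^{-2}\partial_ju)$. Write $0=\mu_0<\mu_1\le\cdots$ for the Neumann eigenvalues of $-\Delta_G$ on $Q$.

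Let $S_x(x')=H(x)(x'-x)/h$ and $Q_n=[\sqrt h,1-\sqrt h]^d$. Our first result says that in the coordinates $S_x$, leaves look the same for every $f$ and $p$ (proofs are in Appx. A).

**Theorem 3.2 (Equivalent kernel).** *There is a law $\Pi$ on boxes in $\mathbb R^d$, depending only on $d$, with the following properties. Its side lengths $L_1,\dots,L_d$ are exchangeable and square integrable, and given these the origin is uniformly located in the box. Under (A1)–(A3), the following limits hold in probability.*

*(a) Condition on the data. Uniformly over $\mathbf x$ with $x\in Q_n$, the probability that $A_b(\mathbf x)$ has been cut on a null feature tends to zero, and the law of its signal part, mapped by $S_x$, tends to $\Pi$ in total variation.*

*(b) With $\Phi(y)=\mathbb E\prod_{j=1}^dL_j^{-1}(1-|y_j|/L_j)_+$,*

$$\max_{i:\,x_i\in Q_n}\ \sum_{l=1}^n\Big|K_{il}-\frac1s\,\Phi\big(S_{x_i}(x_l)\big)\Big|\to0.$$

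**Spectral convergence.** A local limit does not by itself determine the spectrum. The leading eigenvalues lie within $O(h^2)$ of one, so a few long leaves or a weakly connected boundary region could change the eigenvectors entirely. Our main result shows that this does not happen. Put $\kappa_d=\mathbb E[L_1^2]/12$.

**Theorem 3.3 (Continuum limit).** *Assume (A1)–(A3) and fix $k$. The following limits hold in probability.*

*(a) $(n/s)^{2/d}(1-\lambda_k)\to\kappa_d\,\mu_k$.*

*(b) There are $L^2(p)$-orthonormal Neumann eigenfunctions $u_{n,0},\dots,u_{n,k}$ of $-\Delta_G$, with eigenvalues $\mu_0,\dots,\mu_k$, such that*

$$\max_{j\le k}\ \sup_{(x,w)\in\mathcal X}|v_j(x,w)-u_{n,j}(x)|\to0.$$

The $u_{n,j}$ depend on the fitted forest only through signs and choices of basis within eigenspaces. Convergence holds on the whole cube, including its corners. In the unsupervised case $Y=\mathbf X$, the metric is $G=p^{2/d}I$.

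## 4 Decoding

Injectivity on a finite sample is too weak a notion of losslessness, since one real coordinate can distinguish any $n$ points. We ask for a stable inverse on the whole input space.

**Definition 4.1 (Asymptotically lossless).** The encoders $g_n$ are *asymptotically lossless* if for every $\epsilon>0$ there is $\delta>0$ such that, with probability tending to one, all $\mathbf x,\mathbf x'\in\mathcal X$ satisfy

$$\|g_n(\mathbf x)-g_n(\mathbf x')\|\le\delta\quad\Longrightarrow\quad\|x-x'\|\le\epsilon.$$

The $k$-NN decoder of [1] draws a synthetic point $\tilde{\mathbf x}_i$ from $\bigcap_bA_b(\mathbf x_i)$ for each training point. Given a latent vector $\mathbf z$, it finds the $k$ nearest training codes and returns a weighted average of their synthetic points. We allow any convex weights, and write $\hat x(\mathbf z)$ for the signal part of the output.

**Theorem 4.2 (Lossless autoencoding).** *Assume (A1)–(A3). There is a finite $d^*$, depending only on $f$ and $p$, such that for every fixed $d_{\mathcal Z}\ge d^*$:*

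*(a) The encoders $g_n$ are asymptotically lossless.*

*(b) For any number of neighbors $1\le k=o(n)$, we have $\sup_{\mathbf x\in\mathcal X}\|\hat x(g_n(\mathbf x))-x\|\to0$ in probability.*

*(c) Null features are discarded: $\sup_{x,w,w'}\|g_n(x,w)-g_n(x,w')\|\to0$ in probability.*

Thus the latent dimension need not grow with the sample size, the number of leaves, or the noise level, and it is the same for every number of null features. Even a single neighbor suffices for decoding.

## 5 Examples

**Single-index models.** Let $p\equiv1$ and $f(x)=F(\beta^\top x)$, with $F'>0$ and all $\beta_j\ne0$. The learned metric makes $Q$ a flat box with sides proportional to $|\beta_j|$, whatever the link $F$. Its eigenfunctions are $\prod_j\cos(\pi r_jx_j)$ for $r\in\mathbb N_0^d$, with eigenvalues proportional to $\sum_jr_j^2/\beta_j^2$. The functions $\cos(\pi x_j)$ separate points, so the proof of Thm. 4.2 allows

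$$d^*=\#\Big\{r\ne0:\ \sum_jr_j^2/\beta_j^2\le1/\min_j\beta_j^2\Big\}.$$

This is sharp up to ties. If $d_{\mathcal Z}$ is at most the corresponding count with strict inequality, the limiting embedding ignores the weakest feature and is not lossless. We get $d^*=d$ when $\max_j|\beta_j|<\sqrt2\min_j|\beta_j|$, but no bound in terms of $d$ alone is possible.

**Optimized thresholds.** Optimized cuts concentrate around their population values [20]. Different trees then cut in nearly the same places, which obstructs diffusion.

**Proposition 5.1 (CART).** *Assume (A1) with $D=d$, $p\equiv1$ and $f(x)=\sum_jx_j$. Grow each tree on a random half of the sample, optimizing over all features and thresholds, with node size $1\le s=o(n)$. Define $\mathbf K$ by Eq. 1. Then $1-\lambda_k=O_P\big((n^{-1}\log n)^{1/4}\big)$ for every fixed $k$. In particular, if $d\ge9$, then $(n/s)^{2/d}(1-\lambda_k)\to0$ in probability for every $k$.*

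**Completely random forests.** Without selection, the population operator can be diagonalized exactly.

**Proposition 5.2 (Completely random trees).** *Grow a tree on $Q$ to any fixed positive depth, cutting a uniformly chosen side at a uniform position at each node. Let $T$ be the expectation of its leaf-averaging operator on $L^2(Q,dx)$. Products of Legendre polynomials form an eigenbasis of $T$. The $d$ leading nonconstant eigenfunctions are $x_1-\frac12,\dots,x_d-\frac12$, and their eigenvalue is strictly larger than all that follow.*

This population encoder is exactly lossless at $d_{\mathcal Z}=d$. Its leading eigenfunctions violate the Neumann condition at every depth, so its geometry differs from that of Thm. 3.3.

## 6 Discussion

Weighting features by derivative size is known to help nonparametric regression [21], and gradient outer products have been proposed as a mechanism of feature learning in neural networks [22]. Our results show that a forest learns the diagonal of the gradient outer product, up to scale, separately at each point. The leaf size then fixes the scale, so that Riemannian volume equals probability.

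The results have several limitations. They cover Extra-Trees with all features tried, and not Breiman's forests or the adversarial forests used in the tabular benchmarks of [1]. For scalar responses, (A2) forces monotonicity in each signal feature. Leaves must grow, and with noisy labels (A3) requires $s\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. We prove no convergence rates. Finally, the data have a density, so compression comes from discarding null features and not from a low-dimensional support.

## 7 Conclusion

We have shown that the diffusion map of an adaptive forest converges to the eigenmap of an explicit learned metric, and that this limit can be decoded from finitely many coordinates. Natural next steps are feature subsampling, data on a manifold, and signals with vanishing partial derivatives, where the metric becomes singular.

## References

1. B. D. Vu, J. Kapar, M. N. Wright, D. S. Watson. Autoencoding random forests. *NeurIPS*, 2025.
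2. L. Breiman. Random forests. *Mach. Learn.* 45, 2001.
3. P. Geurts, D. Ernst, L. Wehenkel. Extremely randomized trees. *Mach. Learn.* 63, 2006.
4. Y. Lin, Y. Jeon. Random forests and adaptive nearest neighbors. *JASA* 101, 2006.
5. R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.
6. E. Scornet. Random forests and kernel methods. *IEEE Trans. Inf. Theory* 62, 2016.
7. S. Arlot, R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939.
8. M. Olson, A. Wyner. Making sense of random forest probabilities: a kernel perspective. arXiv:1812.05792.
9. M. Dagdoug, C. Dombry, J.-J. Duchamps. An RKHS perspective on tree ensembles. arXiv:2512.00397.
10. B. D. Vu, D. S. Watson. Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841.
11. J. Bettinger, F. Portier, A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.
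12. S. Guha. Random cut forests, games and diffusion over approximately nested anisotropic local geometry. arXiv:2611.19548.
13. Refit or average? Joint and separate ridge fits on the same randomly grown trees. arXiv:2612.48316.
14. N. García Trillos, D. Slepčev. A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.* 45, 2018.
15. J. Calder, N. García Trillos, M. Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. *SIAM J. Math. Anal.* 54, 2022.
16. G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* 15, 1965.
17. J. Bates. The embedding dimension of Laplacian eigenfunction maps. *Appl. Comput. Harmon. Anal.* 37, 2014.
18. J. Portegies. Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. *Comm. Pure Appl. Math.* 69, 2016.
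19. H. Blockeel, L. De Raedt, J. Ramon. Top-down induction of clustering trees. *ICML*, 1998.
20. P. Bühlmann, B. Yu. Analyzing bagging. *Ann. Statist.* 30, 2002.
21. S. Kpotufe, A. Boularias. Gradient weights help nonparametric regressors. *NeurIPS*, 2012.
22. A. Radhakrishnan, D. Beaglehole, P. Pandit, M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science* 383, 2024.
23. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.
24. M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
25. D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

## A Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or on the box under discussion. For a box $A\subset\mathcal X$, let $\ell_1,\dots,\ell_d$ be its signal sides and $\rho=\sum_{j\le d}\ell_j$. Let $\omega$ be the product of its null sides, $|A|=\omega\prod_j\ell_j$ its volume, $P(A)$ its probability, and $\bar f(A)=\mathbb E[f(X)\mid\mathbf X\in A]$.

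The cut $(j,u)$ divides side $j$ at relative position $u\in(0,1)$, giving children $A^\pm$. The algorithm maximizes the first of the two scores

$$\hat\Gamma_j(u)=\frac{\sqrt{N(A^-)N(A^+)}}{N(A)}\big\|\bar Y(A^+)-\bar Y(A^-)\big\|,\qquad\Gamma_j(u)=\frac{\sqrt{P(A^-)P(A^+)}}{P(A)}\big\|\bar f(A^+)-\bar f(A^-)\big\|,$$

where $\bar Y$ denotes a sample mean.

**Population scores.** For null features, $\Gamma_j=0$. For a signal feature, put $M(z)=\mathbb E[f(X)\mid\mathbf X\in A,X_j=z]$. Differentiating gives

$$M'(z)=\mathbb E[\partial_jf]+\operatorname{Cov}(f,\partial_j\log p)$$

under the same conditioning. Hence $M'=\partial_jf(x)+O(\rho)$ for any $(x,w)\in A$. Let $Z^\pm$ have the law of $X_j$ in $A^\pm$, so that $Z^+\ge Z^-$. Then

$$\bar f(A^+)-\bar f(A^-)=\mathbb E\int_{Z^-}^{Z^+}M'(z)\,dz.$$

The three quantities $\mathbb E[Z^+-Z^-]$, $P(A^-)/P(A)$ and $P(A^+)/P(A)$ are within constant factors of $\ell_j/2$, $u$ and $1-u$, respectively, and these factors are $1+O(\rho)$. This verifies the sufficient conditions for (A2) in Sect. 3. Together with (A2), it gives

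$$\Gamma_j(u)\asymp\sqrt{u(1-u)}\,\ell_j,\qquad\Gamma_j(u)=\tfrac12\sqrt{u(1-u)}\,\ell_j\|\partial_jf(x)\|+O(\rho^2).\tag{2}$$

**Lemma A.1 (Concentration).** *Under (A1), there is an event $\Omega_n$ of probability at least $1-1/n$ on which, for every box $A$,*

$$\big|\sqrt{N(A)}-\sqrt{nP(A)}\big|\le C\sqrt{\log n},\tag{3}$$

*and, for every box with $N(A)\ge C\log n$ and every cut with nonempty children,*

$$|\hat\Gamma_j(u)-\Gamma_j(u)|\le C(\sigma+\rho)\sqrt{(\log n)/N(A)}.\tag{4}$$

*Proof.* The relative Vapnik–Chervonenkis inequalities [23, Thm. 5.1] give Eq. 3 simultaneously over any fixed class of finite VC dimension, with failure probability at most $1/(2n)$. Apply them to the sets $A_z=A\cap\{f_r>z\}$, where $f_r$ is a coordinate of $f$. We have

$$\sum_{\mathbf x_i\in A}\big(f_r(x_i)-\bar f_r(A)\big)=\int\Big(N(A_z)-N(A)\frac{P(A_z)}{P(A)}\Big)dz.$$

The integrand vanishes outside an interval of length $C\rho$. Its absolute value is at most both $N(A)$ and $C(\sqrt{N(A)\log n}+\log n)$, hence at most $C\sqrt{N(A)\log n}$.

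Given the features, boxes select at most $(n+1)^{2D}$ subsets of the sample. A sub-Gaussian union bound therefore bounds every noise sum by $C\sigma\sqrt{N(A)\log n}$. Thus

$$\sqrt{N(A)}\,\|\bar Y(A)-\bar f(A)\|\le C(\sigma+\rho)\sqrt{\log n}$$

for all boxes. Apply this to $A^\pm$ to replace $\bar Y$ by $\bar f$ in $\hat\Gamma_j$. By Eq. 3, the prefactors of the two scores differ by at most $C\sqrt{(\log n)/N(A)}$. Since $\|\bar f(A^+)-\bar f(A^-)\|\le C\rho$, Eq. 4 follows. ∎

In what follows we condition on data in $\Omega_n$, so probabilities refer to the thresholds. By Eq. 3, leaves have $|A|\le Ch^d$, while internal nodes have $N(A)\asymp n|A|$ and $\rho\ge ch$. Choose $c_1$ so that $\nu(A):=c_1h^d/|A|\le1$ at internal nodes. There Eq. 4 gives

$$|\hat\Gamma_j-\Gamma_j|\le C\eta_n\,\rho\,\sqrt\nu.\tag{5}$$

We also use an *ideal rule* for boxes in $\mathbb R^d$. It draws independent uniforms $U_1,\dots,U_d$ and makes the cut $(j,U_j)$ that maximizes $\sqrt{U_j(1-U_j)}\,\ell_j$. It never stops, and it commutes with translations and dilations. For this rule, set $\nu=0$ and $\omega=1$.

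**Lemma A.2 (Splits).** *At an internal node, let $q_j(u)\,du$ be the probability of choosing feature $j$ and a relative position in $du$. Under either rule:*

*(i) $q_j\le C(\ell_j^2/\rho^2+\eta_n^2\nu)$ for signal features, and $q_j\le C\eta_n^2\nu$ for null features.*

*(ii) With probability at least $c$, a longest signal side is cut at some $u\in[1/4,3/4]$. Then $\rho$ and $|A|$ both shrink by a factor of at most $1-1/(4d)$ in each child.*

*Proof.* By Eq. 3, an empty slab of an internal node has relative width $O((\log n)/s)$. The relative thresholds $U_j$ are therefore independent and uniform on subintervals of $[0,1]$ of length $1-o(1)$. In particular $q_j\le2$, which proves (i) for a longest signal side $j^*$.

If another cut $(j,u)$ wins, Eqs. 2 and 5 give $U_{j^*}(1-U_{j^*})\le C(\ell_j/\rho+\eta_n\sqrt\nu)^2$, with $\ell_j/\rho$ omitted for null $j$. This proves (i). For (ii), the same equations show that $j^*$ wins whenever $U_{j^*}\in[1/4,3/4]$ and the other signal thresholds lie below a small constant. The ideal case is the same argument without error terms. ∎

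The next lemma is our main probabilistic estimate. We follow a path down the tree in one of two ways.

- A *fixed path* follows a given point $\mathbf x$. Let $\delta_j$ be the distance from $x_j$ to the nearest cut made so far on the path in signal feature $j$, with $\delta_j=1$ if there is none. Under the ideal rule, the faces of the initial box count as cuts. Set $\alpha=1/2$.
- A *random path* enters each child with probability proportional to its volume. Set $\delta_j=\ell_j$ and $\alpha=3/2$.

In both cases $\delta_j\le\ell_j$. Let $A^t$ be the first box on the path that is a leaf or has $\rho\le t$. Under the ideal rule, only the second condition applies.

**Lemma A.3 (Shape).** *Let $W_t=\omega^{-\alpha}\prod_{j\le d}\big(1+(t/\delta_j)^\alpha\big)$. For either rule and either path, started at $A_0$, and for all $t>0$,*

$$\mathbb E\,W_t(A^t)\le C_0\,W_t(A_0).$$

*Proof.* It suffices to prove the bound for $W=W_{\epsilon t}$, with a small constant $\epsilon$. Primes denote values after one step.

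A signal cut $(j,u)$ increases $\delta_j^{-\alpha}$, in conditional expectation, by at most $\ell_j^{-\alpha}\chi(u)$. On a fixed path $\chi(u)=|u-\xi|^{-1/2}$, where $\xi$ is the relative position of $x_j$. On a random path $\chi(u)=u^{-1/2}+(1-u)^{-1/2}$. On either path, a null cut multiplies $\omega^{-\alpha}$ in conditional expectation by at most $u^{-1/2}+(1-u)^{-1/2}$. Each of these functions has integral at most $4$. Lemma A.2(i), together with $\delta_j\le\ell_j\le\rho$ and $\alpha\le2$, gives

$$\frac{\mathbb E[W'-W]}W\le C\sum_{j\le d}\frac{(\epsilon t/\ell_j)^\alpha(\ell_j^2/\rho^2+\eta_n^2\nu)}{1+(\epsilon t/\delta_j)^\alpha}+C\eta_n^2\nu\le C\epsilon^\alpha(t/\rho)^\alpha+C\eta_n^2\nu.$$

Put $\psi=\min\{3,(t/\rho)^\alpha+\nu\}$. Both $W$ and $\psi$ are nondecreasing along the path. Before $A^t$ we have $\psi\le2$, and Lemma A.2(ii) gives $\psi'\ge(1+c)\psi$ with probability at least $c$. Consequently,

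$$\mathbb E[W'e^{-\psi'}]\le e^{-\psi}\,\mathbb E[W'-W]+W\,\mathbb Ee^{-\psi'}\le We^{-\psi}\big(1+C(\epsilon^\alpha+\eta_n^2)\psi-c\psi\big).$$

For small $\epsilon$ and large $n$, the process $We^{-\psi}$ stopped at $A^t$ is a nonnegative supermartingale. The stopping time is finite by Lemma A.2(ii). Optional stopping and $0\le\psi\le3$ finish the proof. ∎

**Lemma A.4 (Leaves).** *Uniformly in $\mathbf x\in\mathcal X$, the leaf of $\mathbf x$ satisfies*

$$\mathbb P(\rho>t)\le C(h/t)^{d/2},\qquad\mathbb P(\min_j\delta_j\le\epsilon h)\le C\sqrt\epsilon,\qquad\mathbb P(\omega<1)\le C\eta_n^2.\tag{6}$$

*Moreover, in a single tree,*

$$\mathbb E\,\#\{\text{leaves with }\rho>t\}\le Ch^{-d}(h/t)^{3d/2}.\tag{7}$$

*Proof.* We may take $t\le d$, so that $W_t\le C$ at the root. If the leaf has $\rho>t$, then it equals $A^t$, and $W_t(A^t)\ge(t^d/|A^t|)^\alpha$ with $|A^t|\le Ch^d$. On a fixed path, Markov's inequality gives the first bound. On a random path, we get

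$$t^{3d/2}\ \mathbb E\sum_{\text{leaves with }\rho>t}|A|^{-1/2}\le C,$$

which gives Eq. 7.

For small $c$, the box $A^{ch}$ is the leaf, so Markov's inequality gives the second bound in Eq. 6. The probability of a null cut is at most $C\eta_n^2\,\mathbb E\sum\nu$, where the sum runs over internal nodes of the path. By Lemma A.2(ii), the path spends a bounded expected number of steps in each dyadic range of $\nu\le1$. Hence $\mathbb E\sum\nu\le C$. ∎

### A.1 Proof of Thm. 3.2 (Equivalent kernel)

**The limit law.** Follow the origin under the ideal rule, starting from a box $A$. Call the first box of volume at most one the *ideal leaf*, and write $\Pi_A$ for its law. We show that there is a law $\Pi$ with

$$\|\Pi_A-\Pi\|_{TV}\to0\quad\text{uniformly as }\operatorname{dist}(0,\partial A)\to\infty.\tag{8}$$

We use Harris' theorem in the following form [24]. Suppose a Markov kernel $\mathcal P$ and a function $V\ge1$ satisfy $\mathcal PV\le V/2+C_0$. Suppose also that the measures $\mathcal P(A,\cdot)$ with $V(A)\le5C_0$ dominate a common nonzero measure. Then $\|\mathcal P^k(A,\cdot)-\pi\|_{TV}\le C\beta^kV(A)$ for some law $\pi$ and some $\beta<1$.

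Our states are the boxes with $\rho\le1$ that contain the origin in their interior. Let $\mathcal P$ map $A$ to $\theta^{-1}A^\theta$ for a small $\theta$, and let $V=W_1$. Lemma A.3 gives $\mathcal PV\le C_0(1+\theta^{1/2}V)$, so the drift condition holds for small $\theta$.

If $V(A)\le5C_0$, every face of $A$ is at distance at least $3r:=(5C_0)^{-2}$ from the origin. Consider $2d$ consecutive cuts that move each face in turn to a distance in $[r,2r]$. Each such cut has score at least $r^2$, so it wins whenever all competing uniforms are below $r^4$. The joint density of the new face distances is therefore bounded below on $[r,2r]^{2d}$. If $\theta<r$, the path has not yet reached $A^\theta$. Continuing from these boxes gives the common minorant.

Now suppose $\operatorname{dist}(0,\partial A)\ge\theta^{-2k}$. The boxes $t^{-1}A^t$ for $t=\theta^{-2k},\dots,\theta^{-k}$ form a $\mathcal P$-chain, whose initial state has $\mathbb EV\le C$ by Lemma A.3. Its final state is thus within $C\beta^k$ of $\pi$. By the same lemma, $|A^{\theta^{-k}}|>1$ except with probability $C\theta^{kd/2}$, and in that case the ideal leaf is obtained by continuing from this box. Any two such laws $\Pi_A$ are therefore within $C(\beta^k+\theta^{kd/2})$ of each other. Completeness in total variation gives Eq. 8.

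To find the properties of $\Pi$, start from a large cube in which the origin is uniformly located. The path is then a random path, its side lengths are exchangeable, and the origin remains uniform given the sides. Both properties pass to the limit by Eq. 8. The ideal leaf contains $A^1$, and it can have $\rho>t$ only if $|A^t|\le1$. Lemma A.3 with $\alpha=3/2$ thus gives

$$\mathbb E\prod_j(1+L_j^{-3/2})<\infty,\qquad\mathbb P(L_1>t)\le Ct^{-3d/2}.\tag{9}$$

As $d\ge2$, we have $\mathbb EL_1^2<\infty$. It follows that $\Phi(y)=\mathbb E_\Pi[\mathbf 1\{y\in A\}/|A|]$ is a uniformly continuous probability density, with $\Phi(0)\ge1$ and

$$\int yy^\top\Phi(y)\,dy=2\kappa_dI.\tag{10}$$

**(a) Leaves.** Fix a large $T$ and let $x\in Q_n$. By Lemmas A.3 and A.4, except with probability $CT^{-1/4}+o(1)$, the box $A^{Th}$ has

$$\omega=1,\qquad\rho\le Th,\qquad\min_j\delta_j\ge\sqrt T\,h.$$

All its signal faces are cuts, since $Th<\sqrt h$. Its image under $S_x$ therefore has $\rho\le CT$, and its faces are at distance at least $c\sqrt T$ from the origin.

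We couple the rest of the path to an ideal path from this image. Consider any sub-box without null cuts. Since $\det H=p$, Eq. 3 gives

$$N(A)/s=|S_xA|+o(1).\tag{11}$$

At internal nodes, Eqs. 2 and 5 show that the empirical scores, divided by a common factor of order $h$, equal the ideal scores of $S_xA$ up to $o(1)$. Null features score $o(1)$ on this scale. At each step the signal thresholds can be coupled to agree with probability $1-o(1)$. For fixed $T$, all these errors are uniform.

With equal thresholds, the paths can separate in only two ways: the two best ideal scores are within $o(1)$ of each other, or a child has volume within $o(1)$ of one. Before the ideal leaf, all sides exceed $(CT)^{1-d}$ and the volume exceeds one. The variables $U$ and $\sqrt{U(1-U)}$ have no atoms, so both events have probability $o(1)$, uniformly. By Lemma A.2(ii), the expected number of steps is $O(\log T)$.

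The paths therefore reach the same leaf with probability $1-o(1)$. Let $n\to\infty$, then $T\to\infty$, and apply Eq. 8.

**(b) Kernel.** For fixed $R$, the quantity $sK_{il}$ is at least the average over trees of

$$\min\{R,\ s/N(A_b(\mathbf x_i))\}\ \mathbf 1\{\mathbf x_l\in A_b(\mathbf x_i)\}.$$

Let $x_i\in Q_n$. By (a) and Eq. 11, the mean of this variable is at least $\Phi(S_{x_i}x_l)-\mathbb E_\Pi(|A|^{-1}-R)_+-o(1)$. Apply Hoeffding's inequality and a union bound over $n^2$ pairs, using $B/\log n\to\infty$. Then let $R\to\infty$, using Eq. 9. This gives

$$sK_{il}\ge\Phi(S_{x_i}x_l)-o_P(1)\quad\text{uniformly over }x_i\in Q_n\text{ and }l\in[n].\tag{12}$$

By Eq. 3, the measures $s^{-1}\sum_l\delta_{S_xx_l}$ converge vaguely to Lebesgue measure, uniformly over $x\in Q_n$. They also give mass at most $C$ to every unit cube. The suprema of $\Phi$ over unit lattice cubes sum to at most $\mathbb E\prod_j(1+2/L_j)<\infty$. Hence $s^{-1}\sum_l\Phi(S_{x_i}x_l)\to1$, with uniformly small tails.

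By Eq. 12, the positive parts of $s^{-1}\Phi(S_{x_i}x_l)-K_{il}$ now sum to $o_P(1)$. Since $\sum_lK_{il}=1$, so do the negative parts. ∎

### A.2 Proof of Thm. 3.3 (Continuum limit)

We need three more properties of the forest. Put $q=5d/4$, so that $q>d\ge2$.

- **(K1)** For some $c_0>0$, with probability tending to one, $K_{il}\ge1/(2s)$ whenever $\|x_i-x_l\|_\infty\le c_0h$.
- **(K2)** $n^{-1}\sum_{i,l}K_{il}(\|x_i-x_l\|/h)^q=O_P(1)$.
- **(K3)** $B^{-1}\sum_b\max\{\rho(A):A\text{ is a leaf of tree }b\}=o_P(1)$.

For (K1), Eq. 6 shows that such pairs share a leaf with probability at least $3/4$ when $c_0$ is small. Leaves contain at most $s$ points, so Hoeffding's inequality and a union bound apply. The expression in (K2) is at most the average over trees of $\sum_A n^{-1}N(A)(\rho(A)/h)^q$. This has bounded expectation by Eq. 7, because $N(A)/n\le h^d$ and $q<3d/2$. Finally, Eq. 7 tends to zero for fixed $t$, which gives (K3).

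On events of probability arbitrarily close to one, these properties, Eq. 12 and Thm. 3.2(b) hold with deterministic constants and deterministic null sequences. It suffices to prove the theorem along an arbitrary sequence of outcomes from such events. The rest of the argument is deterministic.

Define the quadratic forms

$$\mathcal E_n(u)=\frac{\langle u,(\mathbf I-\mathbf K)u\rangle_n}{h^2}=\frac1{2nh^2}\sum_{i,l}K_{il}(u_i-u_l)^2,\qquad\mathcal E(u)=\kappa_d\int_Q\|H^{-1}\nabla u\|^2p\,dx.$$

Their eigenvalues are $(1-\lambda_j)/h^2$ and $\kappa_d\mu_j$, respectively, where $\mathcal E$ has domain $W^{1,2}(Q)\subset L^2(p)$.

**Compactness.** For dyadic $r$, let $P_ru$ average $u$ over the sample points whose signal parts lie in each dyadic cube of side $r$. We also view $P_ru$ as a step function on $Q$. By Eq. 3, a cube $J$ of side at least $ch$ holds $(1+o(1))nP(J)$ points, uniformly.

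Take a dyadic $a\in(c_0h/4,c_0h/2]$, and write $u_J$ for the average on an $a$-cube $J$. Property (K1) applies to all pairs in equal or adjacent cubes. With Jensen's inequality, it gives

$$\mathcal E_n(u)\ge ch^{-2}\|u-P_au\|_n^2+ch^{d-2}\sum_{J\sim J'}(u_J-u_{J'})^2.$$

The Poincaré inequality on a grid of side $r/a$ has constant $C(r/a)^2$. Applying it within each $r$-cube yields

$$\|u-P_ru\|_n^2\le C(r+h)^2\,\mathcal E_n(u).\tag{13}$$

For $r<a$, this follows from $\|u-P_ru\|_n\le\|u-P_au\|_n$.

Suppose $\|u_n\|_n$ and $\mathcal E_n(u_n)$ are bounded. By Eq. 13, for each fixed $r$ the functions $P_au_n$ eventually lie within $Cr$ of a bounded finite-dimensional set. A subsequence therefore converges in $L^2(Q)$ to some $u$, and we write $u_n\to u$. By Eq. 13, any other dyadic $a\asymp h$ gives the same limit. Inner products converge to those of $L^2(p)$, and $\|u_n-u\|_n\to0$ if $u$ is continuous.

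**Smooth functions.** For $\phi\in C^2(Q)$, we claim that $\mathcal E_n(\phi)\to\mathcal E(\phi)$. By (K2), pairs at distance more than $Rh$ contribute $O(R^{2-q})$. Among the other pairs, the $o(n)$ rows with $x_i\notin Q_n$ contribute $o(1)$. For the remaining rows, use Taylor's formula, Thm. 3.2(b) and the vague convergence in its proof. Letting $R\to\infty$, the limit is

$$\frac12\int_Qp(x)\int\Phi(y)\big(\nabla\phi(x)\cdot H(x)^{-1}y\big)^2dy\,dx,$$

which equals $\mathcal E(\phi)$ by Eq. 10.

**Lower semicontinuity.** Suppose $u_n\to u$ with bounded energies. We claim that $u\in W^{1,2}(Q)$ and $\liminf\mathcal E_n(u_n)\ge\mathcal E(u)$.

Fix $\epsilon\in(0,1/2)$, a radius $R$, and an open cube $Q'$ whose closure lies in the interior of $Q$. Choose a dyadic $a\asymp h$ with $a/h$ sufficiently small. Let $x\in Q'$ and $\|y\|<R$. If $x_i$ lies in the $a$-cube of $x$, and $x_l$ lies in that of $x+hy$, then Eq. 12 and uniform continuity give $sK_{il}\ge(\Phi(H(x)y)-\epsilon)_+$. Apply Jensen's inequality to each pair of cubes and use $nh^d=s$ to get

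$$\mathcal E_n(u_n)\ge\frac{1-o(1)}2\int_{Q'}\int_{\|y\|<R}\big(\Phi(H(x)y)-\epsilon\big)_+\,D_n(x,y)^2\,p(x)^2\,dy\,dx,$$

where $D_n(x,y)=\big(P_au_n(x+hy)-P_au_n(x)\big)/h$.

Moving the difference quotient onto a test function shows that $D_n\to y\cdot\nabla u(x)$ in distributions. On compact sets where the weight is positive, $D_n$ is bounded in $L^2$, so it converges weakly there. Since $\Phi(0)\ge1$, the weight is positive for all small $y$. Thus $\nabla u$ is locally square integrable, and weak lower semicontinuity lets us replace $D_n$ by $y\cdot\nabla u$ in the lower limit.

Now let $\epsilon\to0$, $R\to\infty$ and $Q'\uparrow Q$. Substituting $y'=H(x)y$ and using $\det H=p$ and Eq. 10 gives the claim.

**(a) Eigenvalues.** Smooth functions are dense in $W^{1,2}(Q)$, so the min-max principle gives $\limsup(1-\lambda_j)/h^2\le\kappa_d\mu_j$. By compactness, every subsequence has a further subsequence along which $v_0,\dots,v_k$ converge to orthonormal functions $u_0,\dots,u_k$. Along it,

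$$\mathcal E(u_j)\le\liminf(1-\lambda_j)/h^2\le\kappa_d\mu_j.$$

Inductively, $u_j$ is orthogonal to eigenfunctions for $\mu_0,\dots,\mu_{j-1}$, so $\mathcal E(u_j)\ge\kappa_d\mu_j$. Equality holds throughout, and $u_j$ is an eigenfunction for $\mu_j$. This proves (a).

**(b) Eigenvectors.** Work along the same subsequence and drop the index $j$. The eigenfunction $u$ is Lipschitz, by Lemma A.5 below. Put $e_i=v(\mathbf x_i)-u(x_i)$, so that $\|e\|_n\to0$. We show that $\max_ie_i\le o(1)$. The argument for $-e$ is identical.

For $t\in[0,1]$, let $\zeta=(e-t)_+$ and $m=m(t)=n^{-1}\#\{i:e_i>t\}$. The eigenvalue equation gives

$$\mathcal E_n(\zeta)\le\mathcal E_n(e,\zeta)=\frac{1-\lambda}{h^2}\langle v,\zeta\rangle_n-\mathcal E_n(u,\zeta).$$

Since $v\le\zeta+C$, the first term on the right is at most $C\|\zeta\|_n^2+Cm$. The second involves only pairs that meet the support of $\zeta$, and their weights $K_{il}/n$ sum to at most $2m$. By Cauchy–Schwarz, Hölder and (K2), its absolute value is at most $C\mathcal E_n(\zeta)^{1/2}m^{1/2-1/q}$. Therefore

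$$\mathcal E_n(\zeta)\le C\|\zeta\|_n^2+Cm^{1-2/q}.\tag{14}$$

Using Eq. 3, choose $c_2$ so that every $x_i$ has at least $2c_2s$ sample points within sup-distance $c_0h$. Suppose that $m$ is small and $m\ge c_2h^d$. Take a dyadic $r\asymp m^{1/d}$, with $r\ge h$, such that every $r$-cube holds at least $2nm$ points. Cauchy–Schwarz gives $\|P_r\zeta\|_n^2\le\|\zeta\|_n^2/2$, so Eq. 13 gives $\|\zeta\|_n^2\le Cm^{2/d}\mathcal E_n(\zeta)$. Insert Eq. 14 and absorb its first term:

$$\|\zeta\|_n^2\le Cm^{1+2\gamma},\qquad\gamma=1/d-1/q>0.$$

By Chebyshev's inequality, raising $t$ by $Cm^\gamma$ at least halves $m$. Start at $t_0=\|e\|_n^{1/2}$, where $m(t_0)\le\|e\|_n$, and iterate. The increments sum to at most $Cm(t_0)^\gamma$. We reach a level $t^*=o(1)$ exceeded by fewer than $c_2s$ points.

Let $i$ maximize $e_i$, and suppose $e_i>t^*$. By (K1), row $i$ puts weight at least $c_2/2$ on points where $e\le t^*$. By (K3) and $\lambda\to1$, we have $\mathbf Ku-\lambda u\to0$ uniformly. Hence

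$$\lambda e_i=(\mathbf Ke)_i+o(1)\le(1-c_2/2)e_i+c_2t^*/2+o(1),$$

which forces $e_i=o(1)$.

This proves uniform convergence on the sample. For any $\mathbf x\in\mathcal X$, the weights $k_n(\mathbf x,\mathbf x_i)$ sum to one, and (K3) gives $\sup_{\mathbf x}\sum_ik_n(\mathbf x,\mathbf x_i)\|x_i-x\|\to0$. The Nyström formula thus extends the convergence to $\mathcal X$. As the initial subsequence was arbitrary, (b) follows. ∎

### A.3 Proof of Thm. 4.2 (Lossless autoencoding)

The following lemma concerns only the limiting operator.

**Lemma A.5 (Finite embedding).** *The Neumann eigenfunctions of $\Delta_G$ belong to $C^2(Q)$, and finitely many of them separate the points of $Q$.*

*Proof.* Extend functions and the metric by even reflection to the torus $(\mathbb R/2\mathbb Z)^d$. Since $G$ is diagonal, weak Neumann solutions on $Q$ correspond to even weak solutions on the torus. All spaces below consist of functions that are even in each coordinate.

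Write $\Delta_G=\sum_jH_j^{-2}\partial_j^2+\sum_jb_j\partial_j$. The leading coefficients are Lipschitz. Each $b_j$ is $C^1$ on $Q$, odd in $x_j$, and even in the other coordinates. Let $\mathcal R=(1-\Delta_G)^{-1}$. Interior elliptic regularity gives two facts.

1. $\mathcal R$ is an isomorphism from $L^r$ to $W^{2,r}$ for $2\le r<\infty$ [25, Thms. 8.8 and 9.11, Lemma 9.16].
2. $\mathcal R$ is bounded from $C^{1/2}$ to $C^{2,1/2}$. Indeed, the first fact bounds $u=\mathcal R\phi$ in $C^{1,1/2}$. Each $b_j\partial_ju$ is even and Hölder on $Q$, hence Hölder on the torus. Move these terms to the right-hand side and apply Schauder's estimate [25, Thms. 6.2 and 9.19].

Let $\mathcal S$ be the span of the eigenfunctions. It is dense in $L^2$, and $\mathcal R\mathcal S=\mathcal S$. If $\mathcal S$ is a dense subspace of $L^r$, then it is a dense subspace of $W^{2,r}$, and hence of $L^{rd/(d-1)}$ by Sobolev embedding. Iterating, it is a dense subspace of every $W^{2,r}$. In particular $\mathcal S\subset C^{1/2}$, and so $\mathcal S\subset C^{2,1/2}$.

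By Sobolev embedding and mollification, the $C^{1/2}$-closure of $\mathcal S$ contains all even Lipschitz functions. These include $(1-\Delta_G)\chi_i$, where $\chi_i=\cos(\pi x_i)$. Applying $\mathcal R$, we find $\phi_i\in\mathcal S$ such that all second derivatives of $\phi_i-\chi_i$ are bounded by $1/d$.

By evenness, $\partial_j(\phi_i-\chi_i)$ vanishes when $x_j\in\{0,1\}$. On $Q$, its absolute value is therefore at most $\min(x_j,1-x_j)/d\le\sin(\pi x_j)/d$. Integrating along coordinate segments from $x$ to $x'$ gives

$$\sum_i|\phi_i(x)-\phi_i(x')|\ge(1-1/\pi)\sum_i|\chi_i(x)-\chi_i(x')|.$$

The right side is positive for $x\ne x'$, and the $\phi_i$ involve only finitely many eigenfunctions. ∎

Choose $d^*$ so that $U=(u_1,\dots,u_{d^*})$ separates points and consists of complete eigenspaces. Then $\|U(x)-U(x')\|$ does not depend on the choice of orthonormal bases. For fixed $d_{\mathcal Z}\ge d^*$, Thm. 3.3 gives, uniformly in $\mathbf x$ and $\mathbf x'$,

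$$\|U(x)-U(x')\|-o_P(1)\le\|g_n(\mathbf x)-g_n(\mathbf x')\|\le C\|x-x'\|+o_P(1).\tag{15}$$

The map $U$ is a continuous injection on a compact set, so its inverse is uniformly continuous. The left inequality therefore proves (a), and the right one proves (c).

For (b), Eq. 3 and $k=o(n)$ show that every $x$ has $k$ sample points within signal distance $o(1)$, uniformly. By Eq. 15, the $k$ nearest codes to $g_n(\mathbf x)$ are within $o_P(1)$ of it. By (a), the corresponding $x_i$ are within $o_P(1)$ of $x$. Each $\tilde{\mathbf x}_i$ shares all its leaves with $\mathbf x_i$, so (K3) gives $\max_i\|\tilde x_i-x_i\|=o_P(1)$. Convex combinations preserve these uniform bounds. ∎

### A.4 Proof of Prop. 5.1 (CART)

Let $\epsilon=(n^{-1}\log n)^{1/4}$. Here $\Gamma_j(u)=\frac12\sqrt{u(1-u)}\,\ell_j$ exactly. Each half-sample is i.i.d., so the conclusion of Lemma A.1 holds for all but an $O_P(1/n)$ fraction of trees. In those trees, scores at nodes of volume bounded below are accurate to $O(\epsilon^2)$. Such a node is cut on a side within $O(\epsilon^2)$ of the longest, and within $O(\epsilon)$ of its midpoint.

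Fix $r$ with $2^{dr}>k$. By induction, the nodes at depth $dr$ have faces within $O(\epsilon)$ of those of the dyadic cubes of side $2^{-r}$. Let $u$ be constant on these cubes, with $\|u\|_n=1$. Then $\|u\|_\infty=O_P(1)$. In each such tree, $u$ agrees with a function that is constant on leaves and has the same bound, except at the $O_P(\epsilon n)$ sample points near the grid.

Leaf averaging is an orthogonal projection, so $\langle u,(\mathbf I-\mathbf K)u\rangle_n=O_P(\epsilon)$, uniformly over such $u$. The min-max principle gives the first claim. The second follows because $h^2\ge n^{-2/d}\gg\epsilon$ for $d\ge9$. ∎

### A.5 Proof of Prop. 5.2 (Completely random trees)

First work in one dimension, and let $T_m$ be the operator at depth $m$. Let $J_m(a,b,x)$ be the expected average of $z\mapsto z^r$ over the cell of $x$, after $m$ uniform cuts starting from $[a,b]$. The function $J_0$ is a homogeneous polynomial of degree $r$, symmetric in $a$ and $b$. If $J_m$ has these properties, conditioning on the first cut gives

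$$(b-a)J_{m+1}(a,b,x)=\int_x^bJ_m(a,z,x)\,dz-\int_x^aJ_m(b,z,x)\,dz.$$

The right side is antisymmetric in $a$ and $b$, hence divisible by $b-a$. So $J_{m+1}$ has the same properties.

Thus $T_m$ preserves the polynomials of degree at most $r$, for every $r$. It is an average of orthogonal projections, so the Legendre polynomials $\mathsf P_r$ on $[0,1]$ are eigenfunctions, with eigenvalues $\theta_{m,r}\in[0,1]$. The recursion gives $\theta_{1,r}=1/(r(r+1))$ for $r\ge1$. Also $\theta_{m,1}<1$, since $\mathsf P_1$ is not constant on leaves.

Next, $\theta_{m,r}\le\theta_{m,1}$ for $r\ge2$. To see this, note that $T_m$ preserves nondecreasing functions, and that $\mathsf P_r+C\mathsf P_1$ is nondecreasing for large $C$. If $\theta_{m,r}>\theta_{m,1}$, then $\theta_{m,r}^{-i}T_m^i(\mathsf P_r+C\mathsf P_1)\to\mathsf P_r$ as $i\to\infty$. This is impossible, because $\mathsf P_r$ is not monotone.

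In $d$ dimensions, the numbers of cuts $(N_1,\dots,N_d)$ along a path are multinomial, and given these the sides evolve independently. Hence $\prod_j\mathsf P_{r_j}(x_j)$ is an eigenfunction of $T$ with eigenvalue $\mathbb E\prod_j\theta_{N_j,r_j}$. The centered coordinates share the eigenvalue $\mathbb E\theta_{N_1,1}<1$.

For any other nonzero index, relabel so that $r_1=\max_jr_j$. Then $\prod_j\theta_{N_j,r_j}\le\theta_{N_1,1}$. The inequality is strict on the event $N_1=1$, which has positive probability because $d\ge2$. ∎
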